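# On the Density Estimation Risk of the Plug-in Bandwidth Selectors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Plug-in bandwidth selectors are usually ranked by how fast they approach the optimal bandwidth. We determine instead their regret, the relative excess risk of the resulting density estimator, for smooth nonnegative kernels and selectors kept within a logarithmic factor of $n^{-1/5}$. If the density has three square integrable derivatives, the selectors of Park (1989) have regret of exact order $n^{-34/65}$, not the order $n^{-8/13}$ that their rate suggests. Among pilot bandwidths of order $n^{-\alpha}$, $0<\alpha<1/5$, the best for these selectors has $\alpha=8/55$ rather than $2/13$, and a change of pilot kernel can make the regret negative. With four derivatives, the Sheather–Jones selector and, under a moment condition, all efficient root-$n$ selectors have regret $O(n^{-3/5})$, with explicit constants. Finally, with six derivatives and kernels such as the normal, the constant of the efficient selectors is locally minimax among selectors that do not respond to added roughness by smoothing appreciably more.

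## 1. Introduction

A data-driven bandwidth $\hat h$ for a kernel density estimator is commonly judged by the size of $\hat h/h_{\rm MISE}-1$, where $h_{\rm MISE}$ minimizes the mean integrated squared error. The plug-in selector of Park and Marron (1990) has the rate $n^{-4/13}$. This was improved to $n^{-5/14}$ by Sheather and Jones (1991), and to $n^{-1/2}$ by Chiu (1991), Hall, Sheather, Jones and Marron (1991) and Jones, Marron and Park (1991). Fan and Marron (1992) found the best constant. See Loader (1999) for criticism of such comparisons.

Park (1989) embedded the Park–Marron selector in a class with pilot bandwidths $Ch^pn^{-q}$. In his Remark 4.2 he proposed to leave $p$ and $q$ free, on the ground that the real object of estimation is the density. The criterion he suggested, however, was still the error of the bandwidth. This leaves a natural question: which member of the class gives the best density estimator?

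The two criteria differ because the same data produce both the bandwidth and the estimator. Grund, Hall and Marron (1994) showed that $E\,{\rm ISE}(\hat h)$ and $E\,{\rm MISE}(\hat h)$ can rank selectors in opposite ways. Hall and Marron (1987a) and Hall and Johnstone (1992) studied the integrated squared error to relative order $n^{-1/5}$, and the latter authors constructed selectors that improve on $h_{\rm MISE}$ at that order. But at that order all the selectors of the first paragraph are tied. Hall and Kang (2001) and Imai and Nishiyama (2022) described the effect of a plug-in bandwidth on the distribution of the estimator at a point, and Byholt and Hjort (2026) considered the risk with a random bandwidth for normal data. To our knowledge the order of the excess risk of the plug-in selectors has not been determined.

In section 3 we determine it, with the constant, for pilots of order $n^{-\alpha}$, $0<\alpha<1/5$. The variance of the selector turns out to be negligible beside a covariance that the usual criterion omits, and this changes the optimal pilot. Section 4 treats the Sheather–Jones and the efficient selectors and gives a lower bound. The proofs are in section 5.

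## 2. Plug-in Selectors and Their Regret

Let $X_1,\dots,X_n$ be a random sample from a density $f$. Write $G_b(x)=G(x/b)/b$, and let $G_b^{(j)}$ be the $j$th derivative of $G_b$. Put

$$\hat f_h(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i),\qquad {\rm ISE}(h)=\int(\hat f_h-f)^2,\qquad {\rm MISE}(h)=E\,{\rm ISE}(h).$$

We use the notation $R(g)=\int g^2$, $R_j=R(f^{(j)})$ and $\sigma^2=\int x^2K$. The Fourier transform of $g$ is $\tilde g$, the standard normal density is $\varphi$, and $H^m$ is the $L_2$ Sobolev space of order $m$. The asymptotically optimal bandwidth is

$$h_n=\{R(K)/(\sigma^4R_2)\}^{1/5}n^{-1/5}.$$

Rare extreme bandwidths can make a risk infinite. Throughout, therefore, a *selector* is a statistic with values in $I_n=[n^{-1/5}/\log n,\ n^{-1/5}\log n]$. Its *regret* is

$$\rho_n(\hat h)=\frac{E\,{\rm ISE}(\hat h)}{{\rm MISE}(h_{\rm MISE})}-1 .$$

Plug-in selectors use an estimator of $R_2$ of the type studied by Hall and Marron (1987b),

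$$\hat R(a)=n^{-2}\sum_{i\ne j}L_a^{(4)}(X_i-X_j)+\Delta\, n^{-1}a^{-5}L^{(4)}(0).$$

Here $L$ is a pilot kernel with $\mu_L=\int x^2L$, and $\Delta\in\{0,1\}$ says whether the diagonal terms are kept. The plug-in selector $\hat h_{PI}$ is any measurable choice of a solution in $I_n$ of

$$nh^5\sigma^4\,\hat R(\hat Ch^pn^{-q})=R(K),\tag{2.1}$$

and is any point of $I_n$ if there is no such solution. The statistic $\hat C>0$ estimates a constant $C>0$. We put

$$a_n=Ch_n^pn^{-q},\qquad \alpha=p/5+q,$$

so that $a_n$ is a constant multiple of $n^{-\alpha}$.

*Park's selectors* have $L=K*K$, $\Delta=0$ and $\alpha=2/13$. (We read his (2.3) with the diagonal subtracted, and his (4.1) with $q=2/13-p/5$, as his theorems require.) Their $\hat C$ is a multiple of $\hat\lambda^{1-p}$ determined by a reference density, where $\hat\lambda$ estimates a scale $\lambda$ of $f$. For them $a_n=Q_p\,a_{\rm AMSE}$, where $a_{\rm AMSE}$ minimizes the asymptotic mean squared error of $\hat R(a)$, and $Q_p=1$ when the reference density is correct. The Park–Marron selector has $p=10/13$.

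## 3. The Theorems

Let $\mathcal K_r$ be the class of even $C^r$ functions whose derivatives of orders $0,\dots,r$ decrease faster than every power. An event is *negligible* if its probability is $O(n^{-k})$ for every $k$. We write $Y_n\prec r_n$ if $\{|Y_n|>n^\varepsilon r_n\}$ is negligible for every $\varepsilon>0$. Our conditions are as follows.

(A1) $K\in\mathcal K_4$ is a probability density, $L\in\mathcal K_8$ and $\int L=1$.

(A2) $f\in H^2$, and for some $\nu\in(0,1]$ and $M>0$,
$$\int\{f''(x+y)-f''(x)\}^2dx\le M|y|^{2\nu}\quad\text{for all }y.$$

(A3) $0<\alpha<1/5$ and $\hat C-C\prec n^{-1/5}$.

Condition (A1) covers Park's kernels and the normal kernel. His Hölder condition of order $\nu$ with compact support implies (A2) with exponent $\min(\nu,1)$. For $\nu=1$, (A2) means $f\in H^3$. The bound $\hat\lambda-\lambda\prec n^{-1/2}$ holds for the standard deviation if $f$ has all moments, and for the interquartile range if $f$ is positive at its quartiles. Either gives (A3) for Park's selectors.

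We first recall what is known about the error of the bandwidth.

**Theorem 3.1 (Park (1989))** Let $K$ be a compactly supported symmetric density with four Hölder continuous derivatives. Let $f$ have compact support and a Hölder continuous third derivative, and let $\hat\lambda$ be $\sqrt n$-consistent. For Park's selectors, $n^{4/13}(\hat h_{PI}/h_{\rm MISE}-1)$ has a normal limit with second moment $C(f,K)\{Q_p^4+\frac49Q_p^{-9}\}$.

This suggests a regret of order $n^{-8/13}$, smallest at $Q_p=1$. The next two theorems show that neither suggestion is correct. Put

$$\kappa=\tfrac{16}{25}\{\sigma R(K)\}^{-2/5}R_2^{-8/5},\qquad B_n=E\hat R(a_n)-R_2 .$$

**Theorem 3.2** Under (A1), (A2) and (A3),

$$\rho_n(\hat h_{PI})=\frac{2B_n^2}{25R_2^2}-\kappa R_0L^{(6)}(0)\,n^{-8/5}a_n^{-7}+o(T_n),\tag{3.1}$$

where $T_n=a_n^{4\nu}+\Delta n^{-2}a_n^{-10}+n^{-8/5}a_n^{-7}$. Moreover $B_n=O(a_n^{2\nu}+\Delta n^{-1}a_n^{-5})$, and for $\nu=1$,

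$$B_n=-\tfrac12\mu_LR_3a_n^2+\Delta L^{(4)}(0)n^{-1}a_n^{-5}+o(a_n^2).$$

The familiar variance term $n^{-2}a_n^{-9}$ does not appear in (3.1). It is smaller than $n^{-8/5}a_n^{-7}$ by a factor of order $(h_n/a_n)^2$. The second term of (3.1) is the covariance between the selector and the slope of the ISE curve. When $L=K*K$ we have $L^{(6)}(0)=-R(K''')<0$, so this term is a cost: a sample that happens to be rough needs more smoothing, and the plug-in rule gives it less.

**Theorem 3.3** Assume (A1), (A2), (A3) and $\Delta=0$.

(a) For Park's selectors, when $\nu>17/20$,
$$\rho_n(\hat h_{PI})\sim\kappa R_0R(K''')\,Q_p^{-7}\,n^{-8/5}a_{\rm AMSE}^{-7}\asymp n^{-34/65}.$$

(b) Let $L=K*K$ and $\nu=1$. Put
$$a_*=\Big\{\frac{14R_0R(K''')}{\sigma^6R_3^2}\Big\}^{1/11}(nh_n)^{-2/11}\asymp n^{-8/55},\qquad Q=a_n/a_* .$$
Then
$$\rho_n(\hat h_{PI})\sim\tfrac2{25}\sigma^4(R_3/R_2)^2a_*^4\,\{Q^4+\tfrac47Q^{-7}\}.$$
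Hence the smallest order of regret is $n^{-32/55}$. It is attained exactly when $p/5+q=8/55$, and the constant is smallest when $Q=1$.

(c) If $L^{(6)}(0)>0$ and $\alpha>8/(35+20\nu)$, then
$$\rho_n(\hat h_{PI})\sim-\kappa R_0L^{(6)}(0)n^{-8/5}a_n^{-7}.$$
In particular $E\,{\rm ISE}(\hat h_{PI})<\min_h{\rm MISE}(h)$ for all large $n$.

**Remark 3.1** In the setting of (b), Lemmas 5.2 and 5.4 and formula (5.4) give the familiar order $E\log^2(\hat h_{PI}/h_{\rm MISE})\asymp a_n^4+n^{-2}a_n^{-9}$. So in the range (A3), freeing $(p,q)$ does not improve the bandwidth rate $n^{-4/13}$, as Park's Remark 4.2 expected it would. It does improve the density estimator. The best choice has the slower bandwidth rate $n^{-16/55}$.

**Remark 3.2** The bound $17/20$ in (a) is sharp under (A2). For $0<\nu<1$, the gamma density of shape $5/2+\nu$ has $|\tilde f(t)|^2=(1+t^2)^{-5/2-\nu}$. By Parseval's identity it satisfies (A2), and
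$$-B_n\sim a_n^{2\nu}(2\pi)^{-1}\int\{1-\tilde K(t)^2\}|t|^{-1-2\nu}dt .$$
By (3.1), the regret of Park's selectors then has the larger order $n^{-8\nu/13}$ when $\nu<17/20$.

**Remark 3.3** Part (c) needs no negative kernel. The unimodal density
$$L(x)=(35+x^6)\varphi(x)/50\tag{3.2}$$
has $L^{(6)}(0)=3.9\,\varphi(0)$. With this pilot kernel and Park's own $\alpha=2/13$, the plug-in estimator eventually beats every nonrandom bandwidth whenever $\nu>17/20$. A suitable $\alpha$ exists for every $\nu>1/4$. The gain is of smaller order than that of Hall and Johnstone (1992), but it comes from an ordinary plug-in rule.

## 4. Faster Selectors and a Lower Bound

For $f\in H^3$ define

$$\Gamma=\int f\,(f''')^2-\tfrac12\int(f'')^3-R_1R_2 .\tag{4.1}$$

For $f\in H^4$, integration by parts gives $\Gamma=-{\rm Cov}\{f''(X_1),f^{(4)}(X_1)\}$.

Let $L$ be a probability density with $L^{(4)}(0)>0$. The Sheather–Jones selector $\hat h_{SJ}$ is given by (2.1) with $\Delta=1$, $(p,q)=(5/7,0)$ and

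$$\hat C^7=\frac{2L^{(4)}(0)\sigma^4\hat R_2}{\mu_LR(K)\hat R_3},\qquad \hat R_2=\hat R(b_2),\qquad \hat R_3=-n^{-2}\sum_{i,j}L_{b_3}^{(6)}(X_i-X_j).$$

Here $b_2$ and $b_3$ are fixed positive multiples of $\hat\lambda n^{-1/7}$ and $\hat\lambda n^{-1/9}$. We set $\hat C=1$ unless both estimates are positive.

**Theorem 4.1** Assume (A1), $f\in H^4$ and $\hat\lambda-\lambda\prec n^{-1/2}$ for some $\lambda>0$. Then
$$n^{3/5}\rho_n(\hat h_{SJ})\to\kappa\Big\{\Gamma-\frac{\mu_LL^{(6)}(0)}{2L^{(4)}(0)}R_0R_3\Big\}.$$
For $L=\varphi$ the limit is $\kappa(\Gamma+\frac52R_0R_3)$.

We call a selector *efficient* if it has the linear expansion that attains the bound of Fan and Marron (1992):

$$\log(\hat h/h_{\rm MISE})=-\frac{2}{5nR_2}\sum_{i=1}^n\{f^{(4)}(X_i)-R_2\}+o_P(n^{-1/2}).\tag{4.2}$$

**Theorem 4.2** Let $K$ be as in (A1) and $f\in H^4$. If $\hat h$ is efficient and $E\log^2(\hat h/h_{\rm MISE})=O(n^{-1})$, then $n^{3/5}\rho_n(\hat h)\to\kappa\Gamma$.

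Thus the step from the rate $n^{-5/14}$ to the rate $n^{-1/2}$ changes only the coefficient of $n^{-3/5}$ in the regret. With the pilot kernel (3.2), the Sheather–Jones selector has a strictly smaller coefficient than these efficient selectors at every $f\in H^4$.

We now show what a selector must do to get below $\kappa\Gamma$. Write $\rho_n(\hat h,u)$ for the regret when the density is $u$. Add to $u$ a ripple of amplitude $\tau$, frequency $t$ and phase $\omega$:

$$u_{\tau,t,\omega}=u\,(1+\tau c_{t,\omega}),\qquad c_{t,\omega}(x)=\cos(tx+\omega)-E_u\cos(tX_1+\omega).$$

Averaging over the phase removes the effect of first order in $\tau$. The *response* of a bounded statistic $Y$ is the effect of second order,

$$S_{t,u}[Y]=\frac1{2\pi}\int_0^{2\pi}\frac{\partial^2}{\partial\tau^2}E_{u_{\tau,t,\omega}}Y\Big|_{\tau=0}\,d\omega .$$

Fix $f\in H^6$ and consider the functions

$$f_\theta=f\{1+\theta(f''+R_1)\},\qquad\mathcal F_n=\{f_\theta:|\theta|\le n^{-1/4}\},$$

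which are densities for large $n$. Let $S_n^+$ be the supremum of $\max(0,S_{t,u}[\log\hat h])$ over all $t$ and all $u\in\mathcal F_n$. We call the selector *monotone* at $f$ if $S_n^+=o(n^{2/5})$.

This one-sided condition asks only that added roughness should not increase the bandwidth by much. For comparison, the corresponding second derivative of $\log h_n$ is negative for large $t$, and of size $n^{4/5}$ at frequencies of order $1/h_n$.

**Theorem 4.3** Let $f\in H^6$. Let $K$ be as in (A1), with $\tilde K^2$ nonincreasing on $[0,\infty)$, as it is for $K=\varphi$.

(a) For every selector and all large $n$,
$$\sup_{u\in\mathcal F_n}\rho_n(\hat h,u)\ge\{\kappa\Gamma+o(1)\}n^{-3/5}-2S_n^+/n .$$
In particular, every monotone selector has $\liminf n^{3/5}\sup_{\mathcal F_n}\rho_n\ge\kappa\Gamma$.

(b) The plug-in selector with $L(x)=\frac12(3-x^2)\varphi(x)$, $\Delta=0$ and the fixed pilot $n^{-1/8}$ is monotone. It satisfies $n^{3/5}\rho_n\to\kappa\Gamma$ uniformly on $\mathcal F_n$.

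(c) Suppose that, uniformly on $\mathcal F_n$, $\hat\lambda-\lambda(u)\prec n^{-1/2}$ and $\lambda(u)\to\lambda(f)>0$. Then Park's selectors and the Sheather–Jones selector with $L=\varphi$ are monotone, and the limit in Theorem 4.1 holds uniformly on $\mathcal F_n$.

So when $\Gamma>0$, the Sheather–Jones selector has the best possible order of regret among monotone selectors, and Park's selectors do not.

**Remark 4.1** For normal $f$ and $K=L=\varphi$, the limits in Theorems 4.1 and 4.2 are about $6.5$ and $1.7$. The exponents $34/65$, $32/55$ and $3/5$ are close together, so the asymptotic ordering need not hold at moderate sample sizes.

**Remark 4.2** The constant $\Gamma$ can be negative. For $f(x)=x^2e^{-x}/2$, formula (4.1) with integrals over $x>0$ gives $2/243-3/256<0$. This is the limit of $\Gamma$ for $f*\varphi_b$ as $b\to0$, because $f''$ jumps only where $f$ vanishes quadratically. For small $b$, the selectors of Theorem 4.2 therefore beat $h_{\rm MISE}$ at $f*\varphi_b$.

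## 5. Proofs

We write $\|g\|$ for the $L_2$ norm, $\nabla_yg=g(\cdot+y)-g$ and $|Y|_k=(E|Y|^k)^{1/k}$. If $|Y_n|_k=O(n^\varepsilon r_n)$ for all $k$ and $\varepsilon>0$, then $Y_n\prec r_n$. The converse holds when $|Y_n|$ and $1/r_n$ are bounded by a power of $n$, as they are wherever we use it.

Under (A2), $f$ and $f'$ are bounded. The density $\Psi$ of $X_1-X_2$ is even and has four bounded continuous derivatives, with $\Psi(0)=R_0$ and

$$\Psi^{(4)}(y)=R_2-\tfrac12\|\nabla_yf''\|^2=R_2+O(|y|^{2\nu}).\tag{5.1}$$

This is the fact behind Lemma 5.1 of Park (1989), which he credits to Hall and Marron. If $f\in H^3$, then $\Psi^{(4)}(y)=R_2-\frac12R_3y^2+o(y^2)$. If $f\in H^4$, then $\Psi$ has eight bounded derivatives and this remainder is $O(y^4)$.

For a kernel put $DG=-(xG)'$, and for a function of a bandwidth $b$ put $D=b\,\partial/\partial b$. Then $D$ maps $\mathcal K_r$ into $\mathcal K_{r-1}$, and

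$$D(G_b)=(DG)_b,\qquad\int x^kDG=k\int x^kG.\tag{5.2}$$

If $G\in\mathcal K_0$ and $\int G=0$, then $J(x)=\int_{|x|}^\infty(y-|x|)G(y)dy$ belongs to $\mathcal K_2$ and

$$G_b=b^2J_b'',\qquad\int J=\tfrac12\int x^2G.\tag{5.3}$$

For a function $g$ and a bounded even function $G$, define

$$\ell(g)=n^{-1}\sum_i\{g(X_i)-Eg(X_i)\},\qquad U(G)=\frac1{n(n-1)}\sum_{i\ne j}G^\circ(X_i,X_j),$$

where $G^\circ(x,y)=G(x-y)-G*f(x)-G*f(y)+\int G\Psi$. These variables are centered and uncorrelated, and

$$E\,U(G)U(F)=\frac2{n(n-1)}\Big\{\int GF\Psi-2\int(G*f)(F*f)f+\int G\Psi\int F\Psi\Big\}.\tag{5.4}$$

The Hoeffding decomposition of $\hat R$ is

$$\hat R(a)-E\hat R(a)=(1-n^{-1})\{2\ell(L_a''*f'')+U(L_a^{(4)})\}.\tag{5.5}$$

**Lemma 5.1** For $k\ge2$ there is a constant $c$, depending only on $k$ and $\|f\|_\infty$, such that
$$|\ell(g)|_k\le c(n^{-1/2}\|g\|+n^{-1}\|g\|_\infty),\qquad|U(G)|_k\le c(n^{-1}\|G\|+n^{-3/2}\|G\|_\infty).$$

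**Proof** The first bound follows from Bernstein's inequality. The variables $Y_j=\sum_{i<j}G^\circ(X_i,X_j)$ are martingale differences. The first bound, applied conditionally on $X_j$, gives $|Y_j|_k\le c(n^{1/2}\|G\|+\|G\|_\infty)$. The inequalities of Burkholder and Minkowski give $|\sum Y_j|_k^2\le c\sum|Y_j|_k^2$, and the second bound follows. ■

The next lemma reduces the regret of any selector to two expectations. It uses the decomposition of the ISE found in Hall and Marron (1987a). Put

$$A_n=\tfrac54\sigma^4R_2h_n^4=\frac{5R(K)}{4nh_n},\qquad\beta_n=\frac{2\sigma^2h_n^2}{A_n}=\tfrac52\kappa R_2n^{2/5},$$

$$W=D(K*K),\qquad N=(1-n^{-1})K*K-K,\qquad g_n=\frac{(DN)_{h_n}*f}{\sigma^2h_n^2}.$$

By (5.2) and (5.3), $g_n=J_{h_n}*f''$, where $J$ is even, rapidly decreasing uniformly in $n$, and has integral $1-2/n$. Hence $g_n\to f''$ in $L_2$, and in $H^1$ if $f\in H^3$. If $f\in H^4$, then $\|g_n-f''\|=O(h_n^2)$. Finally put

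$$Z=Z_1+Z_2,\qquad Z_1=\beta_n\ell(g_n),\qquad Z_2=(1-n^{-1})A_n^{-1}U(W_{h_n}),$$

and $w(s)=\frac45e^{-s}+\frac15e^{4s}-1$. Note that $w(0)=w'(0)=0$, $w''(0)=4$ and $w''\ge4/5$.

**Lemma 5.2** Under (A1) and (A2),
$${\rm MISE}(h_{\rm MISE})\sim A_n,\qquad\log(h_{\rm MISE}/h_n)=O(h_n^{2\nu}),\qquad|Z|_k=O(n^{-1/10}).$$
Moreover, uniformly over all selectors, with $\delta=\log(\hat h/h_n)$,

$$\frac{E\,{\rm ISE}(\hat h)-{\rm MISE}(h_{\rm MISE})}{A_n}=E(Z\delta)+\{1+o(1)\}Ew(\delta)+O(h_n^{2\nu}|\delta|_2+h_n^{4\nu}).\tag{5.6}$$

**Proof** We have exactly
$${\rm MISE}(h)=\frac{R(K)}{nh}-\frac1n\int(K*K)_h\Psi+\Big\{\Psi(0)+\int(K*K-2K)_h\Psi\Big\}.$$
The moments of $K*K-2K$ of orders $0,2,4$ are $-1,0,6\sigma^4$. So (5.1), (5.2) and Taylor's formula give, for $j=0,1,2$,

$$D^j{\rm MISE}(h)=(-1)^j\frac{R(K)}{nh}+4^{j-1}\sigma^4R_2h^4+O(h^{4+2\nu}+e_j/n),\tag{5.7}$$

where $e_0=1$ and $e_1=e_2=h^2$. The squared bias $\|K_h*f-f\|^2$ is continuous and positive in $h$, and tends to $R_0$ as $h\to\infty$. Hence $h_{\rm MISE}\to0$. Then (5.7) with $j=0$ gives $h_{\rm MISE}\sim h_n$ and ${\rm MISE}(h_{\rm MISE})\sim A_n$.

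Let $m(s)={\rm MISE}(h_ne^s)/A_n$ for $h_ne^s\in I_n$. By (5.7), $m'(0)=O(h_n^{2\nu})$, and $m''=\{1+o(1)\}w''$ uniformly. Therefore $s_0=\log(h_{\rm MISE}/h_n)$ is $O(h_n^{2\nu})$, and $m(0)-m(s_0)=O(h_n^{4\nu})$.

Expanding the square in the ISE gives
$${\rm ISE}(h)-{\rm MISE}(h)=(1-n^{-1})U((K*K)_h)+2\ell(N_h*f).$$
Let $d(s)$ be this quantity at $h=h_ne^s$, divided by $A_n$. Then $Ed(0)=0$ and $d'(0)=Z$.

For $j=1,2,3$ the kernel $D^jN$ has integral zero. By (5.3), $(D^jN)_h*f$ has $L_2$ norm $O(h^2)$ and supremum norm $O(h^{3/2})$. Lemma 5.1 now gives
$$|d^{(j)}(s)|_k=O\{n^{4/5}(n^{-1}h^{-1/2}+n^{-1/2}h^2)\}.$$
This is $O(n^{-1/10})$ at $s=0$, and $O(n^{-1/10}\log^2n)$ throughout. Since $\sup|d''|\le|d''(0)|+\int|d'''|$, we get $\sup|d''|\prec n^{-1/10}$.

Outside a negligible event, therefore, $m''+d''=\{1+o(1)\}w''$ with a uniform nonrandom bound on the $o(1)$. Taylor's formula gives
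$$m(\delta)+d(\delta)=m(0)+d(0)+\{m'(0)+Z\}\delta+\{1+o(1)\}w(\delta).$$
The variables $m(\delta)$, $d(\delta)$, $d(0)$, $Z\delta$ and $w(\delta)$ are always bounded by a power of $n$. Taking expectations proves (5.6). ■

The following covariance is the main calculation.

**Lemma 5.3** Assume (A1) and (A2), and let $a\asymp n^{-\alpha}$ be nonrandom with $0<\alpha<1/5$. Then
$$-\frac{E\{Z\hat R(a)\}}{5R_2}=\kappa n^{-3/5}\Big\{\Gamma_n-\frac{R_0L^{(6)}(0)+o(1)}{na^7}\Big\},$$
where $\Gamma_n=O(a^{2\nu-2})$, and $\Gamma_n\to\Gamma$ if $\nu=1$.

**Proof** By (5.5), the contribution of $Z_1$ is $\kappa n^{-3/5}\Gamma_n$, where
$$\Gamma_n=-(1-n^{-1})\Big\{\int fg_n\,(L_a''*f'')-\int fg_n\int L_a\Psi^{(4)}\Big\}.$$
The last two integrals tend to $-R_1$ and $R_2$. Since $L_a''$ is even with integral zero,
$$\int fg_n\,(L_a''*f'')=-\tfrac12\int L_a''(y)\Big\{\int\nabla_y(fg_n)\,\nabla_yf''\Big\}dy.$$
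Also
$$\|\nabla_y(fg_n)\|\le\|f\|_\infty\|\nabla_yg_n\|+\|\nabla_yf\|_\infty\|g_n\|=O(|y|^\nu).$$
So $\Gamma_n=O(a^{2\nu-2})$. If $\nu=1$, then
$$-\int fg_n\,(L_a''*f'')=\int(fg_n)'(L_a*f''')\to\int(ff'')'f'''=\int f(f''')^2-\tfrac12\int(f'')^3,$$
and $\Gamma_n\to\Gamma$.

For $Z_2$, apply (5.4) with $G=W_{h_n}$ and $F=L_a^{(4)}$. Let $J$ correspond to $W$ in (5.3), so that $\int J=2\sigma^2$. Since $\|G*f\|=O(h_n^2)$ and $\|F*f\|=O(a^{-2})$, the last two terms in the braces of (5.4) are $O(h_n^2a^{-2})$. The first term is
$$h_n^2\int J(x)(F\Psi)''(h_nx)dx=h_n^2a^{-7}\int J(x)\{L^{(6)}(h_nx/a)\Psi(h_nx)+O(a)\}dx.$$
As $h_n/a\to0$, the last integral tends to $2\sigma^2R_0L^{(6)}(0)$ by dominated convergence. Thus
$$E\{Z_2\hat R(a)\}=2\beta_nn^{-2}a^{-7}\{R_0L^{(6)}(0)+o(1)\},$$
which completes the proof. ■

To linearize (2.1), put
$$r_n=a_n^{2\nu}+n^{-1}a_n^{-9/2}+\Delta n^{-1}a_n^{-5},\qquad v_n=n^{-1}a_n^{-9/2}+n^{-1/2}a_n^{\nu-2}.$$
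Under (A3), $r_n$ has the order of a negative power of $n$. Also $v_n=O(r_n)$, because

$$n^{-1}a_n^{2\nu-4}=a_n^{1/2}\cdot a_n^{2\nu}\cdot n^{-1}a_n^{-9/2}\le a_n^{1/2}r_n^2.\tag{5.8}$$

**Lemma 5.4** Assume (A1), (A2), (A3) and $\hat C-C\prec\varepsilon_n$ with $\varepsilon_n\le n^{-1/5}$. Then $|\hat R(a_n)-E\hat R(a_n)|_k=O(v_n)$ for every $k$. Moreover $\delta=\log(\hat h_{PI}/h_n)$ satisfies $\delta\prec r_n$ and

$$\delta=-\frac{\hat R(a_n)-R_2}{5R_2}+\xi,\qquad\xi\prec r_n(r_n+\varepsilon_n).\tag{5.9}$$

**Proof** We have

$$E\hat R(a)=(1-n^{-1})\int L_a\Psi^{(4)}+\Delta n^{-1}a^{-5}L^{(4)}(0).\tag{5.10}$$

Since $L_a''*f''=\int L_a''(y)\nabla_{-y}f''\,dy$, this function has $L_2$ norm $O(a^{\nu-2})$. Its supremum norm is $O(a^{-5/2})$. The corresponding norms of $L_a^{(4)}$ are $O(a^{-9/2})$ and $O(a^{-5})$. The first assertion follows from (5.5) and Lemma 5.1.

For $j\le3$, the statistic $D^j\hat R(a)$ is $\hat R(a)$ with $L$ replaced by $D^jL$, so the same bounds apply to it. For $j\ge1$ this kernel has integral zero. Let $\mathcal A_n$ be the set of $a$ within a factor $(\log n)^{|p|+1}$ of $a_n$. Use (5.1) and (5.10) for the means, and bound each supremum by integrating the next derivative. This gives

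$$\sup_{\mathcal A_n}\{|\hat R-R_2|+|D\hat R|+|D^2\hat R|\}\prec r_n.\tag{5.11}$$

Outside a negligible event, $a(h)=\hat Ch^pn^{-q}$ lies in $\mathcal A_n$ for all $h\in I_n$. Equation (2.1) reads $(h/h_n)^5\hat R(a(h))=R_2$. By (5.11) and continuity it has a solution in $I_n$ outside a negligible event. Whichever solution is chosen,
$$\delta=-\tfrac15\log\{\hat R(a(\hat h_{PI}))/R_2\}\prec r_n.$$
Hence
$$\log\{a(\hat h_{PI})/a_n\}=p\delta+\log(\hat C/C)\prec r_n+\varepsilon_n.$$
By (5.11), $\hat R(a(\hat h_{PI}))-\hat R(a_n)\prec r_n(r_n+\varepsilon_n)$. Expanding the logarithm gives (5.9). ■

**Proof of Theorem 3.2** The statements about $B_n$ follow from (5.10) and the expansions of $\Psi^{(4)}$. Since $h_n/a_n\to0$, (5.8) shows that
$$r_n^2=O(T_n),\qquad v_n^2=o(T_n),\qquad h_n^{4\nu}=o(T_n).$$
By Lemma 5.4, $|\delta|_2=O(r_n)$, and
$$Ew(\delta)=2E\delta^2+o(T_n)=\frac{2B_n^2}{25R_2^2}+o(T_n).$$
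The last term of (5.6) is also $o(T_n)$.

It remains to find $E(Z\delta)$. By the Cauchy–Schwarz inequality, for every $\varepsilon>0$,
$$E(Z\xi)=O(n^{\varepsilon-1/10}r_n^2+n^{\varepsilon-3/10}r_n).$$
This is $o(T_n)$ for small $\varepsilon$, because eventually $T_n\ge a_n^4+n^{-8/5}a_n^{-7}\ge n^{-32/55}$, and $16/55<3/10$.

By (5.9) and Lemma 5.3, it now suffices to show that $n^{-3/5}a_n^{2\nu-2}=o(T_n)$. If $\alpha\le2/15$, its ratio to $a_n^{4\nu}$ is $O(n^{-3/5}a_n^{-4})=o(1)$. If $\alpha>2/15$, it equals
$$a_n^{2\nu}\,(n^{-8/5}a_n^{-7})^{1/2}\,n^{1/5}a_n^{3/2}\le T_n\,n^{1/5}a_n^{3/2}=o(T_n).$$
Lemma 5.2 gives (3.1). ■

**Proof of Theorem 3.3** We have $a_n^{4\nu}=o(n^{-8/5}a_n^{-7})$ exactly when $\alpha>8/(35+20\nu)$. For $\alpha=2/13$ this means $\nu>17/20$. So (a) and (c) follow from (3.1).

In (b), $\mu_L=2\sigma^2$ and $L^{(6)}(0)=-R(K''')$. Both terms of (3.1) are positive, and
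$$\rho_n\sim\frac{2\sigma^4R_3^2}{25R_2^2}a_n^4+\frac{16R_0R(K''')}{25\sigma^2R_2^2\,n^2h_n^2\,a_n^7}.$$
Substitute $a_n=Qa_*$, and note that $Q^4+\frac47Q^{-7}$ is smallest at $Q=1$. ■

**Proof of Theorem 4.1** We first bound $\hat C-C$. By (5.11) with $\nu=1$ and $\alpha=1/7$, we have $\hat R_2-R_2\prec n^{-2/7}$.

For nonrandom $b\asymp n^{-1/9}$, the statistic $\hat R_3$ has bias $O(b^2+n^{-1}b^{-7})=O(n^{-2/9})$. Its Hoeffding decomposition involves $\ell(L_b''*f^{(4)})$ and $U(L_b^{(6)})$. By Lemma 5.1,
$$|\hat R_3-E\hat R_3|_k=O(n^{-1/2}b^{-2}+n^{-1}b^{-13/2})=O(n^{-5/18}).$$
The same argument with $DL$ gives $|D\hat R_3|_k=O(n^{-2/9})$. Integrating in $\log b$ shows that $\hat R_3-R_3\prec n^{-2/9}$ also at the random bandwidth $b_3$. Therefore Lemma 5.4 applies with
$$\varepsilon_n=n^{-2/9},\qquad na_n^7=\frac{2L^{(4)}(0)}{\mu_LR_3},\qquad r_n\asymp n^{-2/7},\qquad v_n\asymp n^{-5/14}.$$

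The two leading terms of $B_n$ cancel, so $B_n=O(n^{-4/7})$. Also $\xi\prec n^{-32/63}$. Thus $|\delta|_k=O(n^{-5/14})$, and $E(Z\xi)=o(n^{-3/5})$ since $32/63>1/2$. In (5.6), every contribution other than $-E\{Z\hat R(a_n)\}/(5R_2)$ is therefore $o(n^{-3/5})$. Lemma 5.3 gives the limit. ■

**Proof of Theorem 4.2** By Lemma 5.2, $|\delta|_2=O(n^{-2/5})$. Since $w''=O(\log^4n)$ on the range of $\delta$, we have $Ew(\delta)=o(n^{-3/5})$.

Let $\zeta$ be the remainder in (4.2). Then $n^{1/2}\zeta$ has bounded second moment and tends to zero in probability. Hence $|\zeta|_{3/2}=o(n^{-1/2})$, and $E(Z\zeta)=o(n^{-3/5})$ by Hölder's inequality. Therefore
$$E(Z\delta)=-\frac{2\beta_n}{5nR_2}{\rm Cov}\{g_n(X_1),f^{(4)}(X_1)\}+o(n^{-3/5})=\{\kappa\Gamma+o(1)\}n^{-3/5}.$$
Now apply (5.6). ■

**Proof of Theorem 4.3** Put $\eta=n^{-1/4}$. Since $ff''\in H^4$, the densities $f_\theta\in\mathcal F_n$ are within $O(\eta)$ of $f$ in $H^4$. All the preceding estimates hold uniformly on $\mathcal F_n$ with $\nu=1$, when $h_n$, $A_n$, $\beta_n$, $Z$ and $\delta$ are computed under $f_\theta$. Indeed, their constants depend on the density only through an upper bound for its $H^4$ norm and positive lower bounds for $R_2$ and $R_3$. The step $h_{\rm MISE}\to0$ is uniform because
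$$\|K_h*f_\theta-f_\theta\|\ge\|K_h*f-f\|-2\|f_\theta-f\|.$$

Differentiating the product density twice gives

$$S_{t,u}[Y]=\frac1{2\pi}\int_0^{2\pi}E_u\Big\{Y\sum_{i\ne j}c_{t,\omega}(X_i)c_{t,\omega}(X_j)\Big\}d\omega=\frac{n(n-1)}2E_u\{Y\,U(\cos t\,\cdot)\}.\tag{5.12}$$

The second equality holds because $\cos(tx+\omega)\cos(ty+\omega)$ has average $\frac12\cos t(x-y)$ over $\omega$.

(a) We treat the two parts of $E(Z\delta)$ separately. The function $\tilde W(t)=t(\tilde K^2)'(t)$ is nonpositive and has integral $-2\pi R(K)$. Fourier inversion and (5.12) give

$$E_\theta(Z_2\delta)=\frac1{\pi n^2A_n}\int\tilde W(h_nt)\,S_{t,f_\theta}[\log\hat h]\,dt\ge-\frac{2R(K)S_n^+}{n^2h_nA_n}=-\frac{8S_n^+}{5n}.\tag{5.13}$$

The family $f_\theta$ was chosen so that $Z_1$ is nearly proportional to its score. The score of one observation is
$$\psi_\theta=\frac{f''+R_1}{1+\theta(f''+R_1)}=f''+R_1+O(\eta),$$
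uniformly in $x$. Let $\beta=\frac52\kappa R_2n^{2/5}$ be the value of $\beta_n$ at $\theta=0$. Under $f_\theta$ we have $\beta_n=\beta\{1+O(\eta)\}$ and $\|g_n-f''\|=O(h_n^2+\eta)=O(\eta)$. Since $\ell$ annihilates constants,
$$|Z_1-\beta\ell(\psi_\theta)|_2=O(n^{2/5}n^{-1/2}\eta)=O(n^{-7/20}).$$

Let $e(\theta)=E_\theta\delta$. The score identity gives
$$nE_\theta\{\delta\,\ell(\psi_\theta)\}=\frac d{d\theta}E_\theta\log\hat h=e'(\theta)-\frac15\frac d{d\theta}\log R(f_\theta'').$$
Integration by parts shows that $\int f''\{f(f''+R_1)\}''=-\Gamma$. So the right side is $e'(\theta)+2\Gamma/(5R_2)+O(\eta)$.

Denote the left side of (5.6) under $f_\theta$ by $\bar\rho(\theta)$. Combining the last three displays with (5.6) and $w(s)\ge\frac25s^2$, we obtain, for some constant $c$ and all large $n$,

$$\bar\rho(\theta)\ge\kappa\Gamma n^{-3/5}-\frac{8S_n^+}{5n}+\frac\beta ne'(\theta)+\tfrac13|\delta|_2^2-cn^{-7/20}|\delta|_2-cn^{-4/5}.\tag{5.14}$$

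We remove $e'$ as in the proof of the van Trees inequality; see Gill and Levit (1995). Average (5.14) against the density $\chi(\theta)=\eta^{-1}\cos^2\{\pi\theta/(2\eta)\}$ on $[-\eta,\eta]$, and put $V^2=\int\chi\,E_\theta\delta^2$. Since $\chi$ vanishes at the endpoints and $\int\chi'^2/\chi=\pi^2/\eta^2$,
$$\frac\beta n\Big|\int\chi e'\Big|=\frac\beta n\Big|\int\chi'e\Big|\le\frac{\pi\beta}{n\eta}V=O(n^{-7/20})V.$$
Whatever the value of $V$, we have $\frac13V^2-O(n^{-7/20})V\ge-O(n^{-7/10})$. Hence
$$\sup_\theta\bar\rho(\theta)\ge\kappa\Gamma n^{-3/5}-\frac{8S_n^+}{5n}-O(n^{-7/10}).$$
As $\rho_n(\hat h,f_\theta)=\{1+o(1)\}\bar\rho(\theta)$ uniformly, (a) follows.

For the remaining parts we record two properties of the response, which is linear in $Y$ and annihilates constants. First, (5.12) and the Cauchy–Schwarz inequality give

$$|S_{t,u}[Y]|\le\sqrt2\,n\,|Y|_2.\tag{5.15}$$

Second, let $Y=n^{-2}\sum_{i\ne j}G(X_i-X_j)$ with $G\in\mathcal K_0$. Then $E_uY=(1-n^{-1})(2\pi)^{-1}\int\tilde G|\tilde u|^2$ is a quadratic form in $u$. Consequently

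$$|S_{t,u}[Y]|\le8R(u)\|\tilde G\|_\infty,\qquad\text{and}\qquad S_{t,u}[Y]\ge0\ \text{ if }\tilde G\ge0.\tag{5.16}$$

In particular, if $\tilde L\ge0$, the representation (5.9) gives

$$S_n^+\le\sqrt2\,n\sup_{\mathcal F_n}|\xi|_2.\tag{5.17}$$

(b) Here $\mu_L=0$ and $\tilde L(t)=(1+t^2/2)e^{-t^2/2}>0$. We have $B_n=O(a_n^4)=O(n^{-1/2})$ and $v_n=O(n^{-3/8})$. The pilot is nonrandom, so $\delta=-\frac15\log\{\hat R(a_n)/R_2\}$ outside a negligible event. Thus $\delta\prec n^{-3/8}$ and $\xi\prec n^{-3/4}$. Monotonicity follows from (5.17). Since $na_n^7\to\infty$, Lemmas 5.2 and 5.3 give $n^{3/5}\rho_n\to\kappa\Gamma$ uniformly.

(c) For Park's selectors, $\tilde L=\tilde K^2\ge0$, and Lemma 5.4 with $\varepsilon_n=n^{-1/2}$ gives $\xi\prec n^{-8/13}$. They are monotone by (5.17), since $5/13<2/5$.

For $\hat h_{SJ}$, the proof of Theorem 4.1 is uniform on $\mathcal F_n$, as noted above. To prove monotonicity we take the expansion one step further. Let $\hat R_2^\circ$ and $\hat R_3^\circ$ be computed with $\lambda(u)$ in place of $\hat\lambda$, and put $Y=\hat R_3^\circ-E\hat R_3^\circ$. The bounds in that proof give
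$$\hat R_j-\hat R_j^\circ\prec n^{-1/2},\qquad\hat R_2^\circ-E\hat R_2^\circ\prec n^{-5/14},\qquad Y\prec n^{-5/18},\qquad\delta\prec n^{-5/14}.$$
Let $a_n'\sim a_n$ be the value of $\hat Ch_n^{5/7}$ when each $\hat R_j$ is replaced by $E\hat R_j^\circ$. Then
$$\log\{\hat C\hat h_{SJ}^{5/7}/a_n'\}+Y/(7E\hat R_3^\circ)\prec n^{-5/14}.$$

Expand $\hat R$ in $\log a$ about $a_n'$. The variable $D\hat R(a_n')$ has mean $O(n^{-2/7})$ and centered part $\prec n^{-5/14}$, and (5.11) controls the second derivative. We obtain
$$\delta=c_n-\frac{\hat R(a_n')}{5R_2}+c_n'Y+\xi',\qquad c_n'=O(n^{-2/7}),\qquad\xi'\prec n^{-5/14-5/18}=n^{-40/63},$$
with $c_n$ and $c_n'$ nonrandom. By (5.16), the second term has nonpositive response, and the third has response $O(n^{-2/7}n^{6/9})=O(n^{8/21})$. By (5.15), the last has response $O(n^{23/63+\varepsilon})$. Both exponents are below $2/5$ for small $\varepsilon$, so $\hat h_{SJ}$ is monotone. ■
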